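# Cross Validation of GMM-MPEC with Multiple Equilibria Selects by Entropy

Claude

*Autonomous unpublished manuscript*

**Abstract.** The MPEC approach to GMM minimizes the sample moments jointly over the parameters and the equilibrium of every observation. Its cross-validated version re-optimizes the equilibria on the validation data. We ask what these procedures estimate and select when an observation can have several equilibria, so that the moments identify only a set. We show that the estimator still converges to a single point: the parameter at which the moments can be met by an equilibrium selection rule of largest entropy, $H_*$. If the list of equilibria does not vary with the parameter, the estimator is asymptotically normal around this point. Its variance is a sandwich matrix plus the inverse curvature of the entropy. With $q$ moments, the validation score on $n$ observations is $\exp\{-2nH_*/q+o_p(n)\}$. Cross-validation therefore ranks models by entropy per moment, and it can prefer an over-parameterized model to the true one with probability approaching one.

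## 1 INTRODUCTION

Many structural models have more than one equilibrium. The MPEC approach of Su and Judd (2012) is convenient for such models, because it treats the equilibrium as a choice variable in the estimation problem. Komiyama and Shimao (2018) propose a cross-validation (CV) procedure for models estimated in this way by GMM. The parameters are fitted on the training folds. On the validation folds they are held fixed, and the GMM criterion is minimized again over the observation-specific endogenous variables. The authors obtain consistency from an equivalence with ordinary GMM, which is available when the constraints determine those variables. This paper asks what happens when they do not.

The theory of partial identification gives a first answer. A parameter belongs to the identified set if some rule for selecting equilibria satisfies the moment conditions. Beresteanu, Molchanov and Molinari (2011) describe such sets by support functions, and Schennach (2014) describes them by entropy-maximizing distributions of the latent variables. Chernozhukov, Hong and Tamer (2007) estimate identified sets by level sets of a criterion. The limiting criterion vanishes on the whole identified set, however. These results therefore do not locate the exact minimizer, and they do not say how CV compares two models whose identified sets are nonempty.

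We answer both questions. The estimator converges to the point of the identified set that permits the most random equilibrium selection, which need not be the true parameter. When the list of equilibria does not depend on the parameter, the estimator is also root-$T$ normal, although the model is not point identified. The entropy function is the one behind Schennach's construction. What appears to be new is that GMM-MPEC maximizes it, even though entropy plays no part in the definition of the estimator.

We also find the exact exponential rates of the training and validation scores. They show that sample splitting does not prevent over-fitting here. Adding parameters can only raise the maximal entropy, and CV rewards every strict increase.

The proofs are related to random number partitioning. Karmarkar et al. (1986) found the exponentially small optimum of that problem, and Costello (2009) and Becchetti et al. (2022) study vector versions. The same type of entropy appears in the constrained problem of Borgs et al. (2004). We take the method of factorial moments, with tuples classified by linear dependence, from Borgs, Chayes and Pittel (2001) and Borgs et al. (2005). Those problems have no parameter to estimate. In ours each configuration gives a nonlinear function of the parameter, and we need the location of the best minimizer.

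Section 2 states and proves the results. Section 3 works out a linear model in which CV selects an irrelevant regressor. Section 4 concludes.

## 2 CROSS-VALIDATION OF GMM-MPEC WITH MULTIPLE EQUILIBRIA

### 2.1 Setup

Let $v_1,\dots,v_T$ be i.i.d. with support $\mathbf V\subset\mathbb R^d$. A model has a parameter $\theta\in\Theta\subset\mathbb R^p$, a moment function $f(v,\theta,\eta)\in\mathbb R^q$ with $q>p$, and an equilibrium constraint $h(v_t,\theta,\eta_t)=0$ for each observation.

The solutions of the constraint come from a finite list of candidates $\eta_1(v,\theta),\dots,\eta_L(v,\theta)$. Let $\mathcal E(v,\theta)\subset\{1,\dots,L\}$ be the nonempty set of candidates that are equilibria, and write $f_l(v,\theta)=f(v,\theta,\eta_l(v,\theta))$.

A *configuration* $\omega=(\omega_1,\dots,\omega_T)$ is feasible at $\theta$ if $\omega_t\in\mathcal E(v_t,\theta)$ for all $t$. Put

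$$
F_\omega(\theta)=\sum_t f_{\omega_t}(v_t,\theta),\qquad
Q_T(\theta)=\min_{\omega\text{ feasible at }\theta}\big|F_\omega(\theta)/T\big|^2 .
$$

The GMM-MPEC estimator $\hat\theta_T$ is any measurable minimizer of $Q_T$. A fixed positive definite weight matrix can be absorbed into $f$.

### 2.2 Cross-validation

Fix $1\le k<r$ and divide the sample into $r$ folds of equal size, up to rounding. For each set $S$ of $r-k$ folds, let $\hat\theta_S$ be the estimator computed on $S$. Let $Q_{S,\mathrm{valid}}$ be the criterion on the other $k$ folds at $\hat\theta_S$, minimized over their configurations. The score $Q_{\mathrm{valid}}$ is the average over $S$, and the model with the smaller score is selected. This is Algorithm 2 of Komiyama and Shimao (2018).

### 2.3 Limits of the Estimator and of CV Model Selection

**Assumption 1** (regularity). $\mathbf V$ and $\Theta$ are compact, and each $f_l$ is $C^\infty$ on $\mathbb R^d\times\mathbb R^p$. The data have a density $\varphi$ with $\int|\varphi(v+u)-\varphi(v)|\,dv\le C|u|$ for all $u$.

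**Assumption 2** (equilibrium set). $\mathcal E$ has a closed graph. For all $\theta$ and $\delta>0$, the probability that $\mathcal E$ is not constant on the $\delta$-neighborhood of $(v_t,\theta)$ in $\mathbf V\times\Theta$ is at most $C\delta$.

**Assumption 3** (rank conditions).

(a) For each $\theta$ there is $v\in\mathbf V$ at which $\mathcal E(v,\theta)$ is a singleton $\{l\}$ and $\partial_vf_l$ has rank $q$.

(b) Whenever $\mathcal E(v,\theta)=\{l_0,\dots,l_j\}$ with $j\ge1$, the Jacobian in $v$ of $(f_{l_i}-f_{l_0})_{1\le i\le j}$ has rank $jq$.

For example, let $f_l=Z'(y-\eta_l)$, where $Z$ is a matrix of continuous instruments that do not enter $\eta_l$. Differentiating in $Z$ shows that (b) holds if coexisting equilibria are affinely independent. Part (a) holds if some market has a unique equilibrium and a nonzero residual.

Define

$$
\Lambda(v,\theta,\lambda)=\log\sum_{l\in\mathcal E(v,\theta)}e^{\lambda'f_l(v,\theta)},
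\qquad H(\theta)=\inf_{\lambda\in\mathbb R^q}\mathbb E\,\Lambda(v_t,\theta,\lambda).
$$

As an infimum of continuous functions, $H$ is upper semicontinuous. A selection rule is a distribution $\pi(\cdot\mid v)$ on $\mathcal E(v,\theta)$. The moments attainable by selection rules form a compact convex set with support function $\mathbb E\max_l\lambda'f_l$, where $l$ ranges over equilibria. Since $0\le\Lambda-\max_l\lambda'f_l\le\log L$, we have $H\ge0$ on the identified set and $H=-\infty$ outside it.

Suppose $H(\theta)>0$ and let $\lambda\neq0$. By Assumption 3(b), the numbers $\lambda'f_l$ are almost surely distinct across equilibria. If $\mathbb E\max_l\lambda'f_l\le0$, scaling $\lambda$ to infinity would give $H(\theta)\le0$. Hence $\mathbb E\Lambda$ is coercive in $\lambda$. Its Hessian in $\lambda$ is positive definite, because $0<H(\theta)\le\mathbb E\log|\mathcal E|$ forces multiplicity with positive probability.

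There is thus a unique minimizer $\lambda(\theta)$. The rule $\pi_\theta(l\mid v)\propto e^{\lambda(\theta)'f_l}$ satisfies the moment conditions and has expected entropy $H(\theta)$. By Gibbs' inequality, no rule satisfying them has more.

**Assumption 4** (maximum entropy). $H$ has a unique maximizer $\theta_*$. It is interior to $\Theta$, $H_*=H(\theta_*)>0$, and $G=\mathbb E\sum_l\pi_{\theta_*}(l\mid v_t)\,\partial_\theta f_l(v_t,\theta_*)$ has rank $p$.

**Theorem 1** (limit of the estimator and the scores). *Under Assumptions 1–4, $\hat\theta_T\to_p\theta_*$, and*

$$
\frac1T\log Q_T(\hat\theta_T)\to_p-\frac{2H_*}{q-p},\qquad
\frac1T\log Q_{\mathrm{valid}}\to_p-\frac kr\cdot\frac{2H_*}{q}.
$$

**Theorem 2** (asymptotic normality). *Suppose also that $\mathcal E$ does not depend on $\theta$ and that $M=-\nabla^2H(\theta_*)$ is positive definite. Let $\psi(v)$ be the gradient of $\theta\mapsto\Lambda(v,\theta,\lambda(\theta))$ at $\theta_*$, and let $\Omega=\operatorname{Var}\psi(v_t)$. Then*

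$$
\sqrt T(\hat\theta_T-\theta_*)\to_d N\big(0,\;M^{-1}\Omega M^{-1}+M^{-1}\big).
$$

In Theorem 2 only the set of labels is fixed. The equilibria $\eta_l(v,\theta)$ may depend nonlinearly on $\theta$.

**Corollary 1** (model selection). *The following hold with probability approaching one.*

*(a) If two models satisfy Assumptions 1–4 and have different values of $H_*/q$, CV selects the one with the larger value.*

*(b) CV prefers a model satisfying Assumptions 1–4 to a rival with a unique equilibrium, even if the rival is true. Here we assume that some coordinate of the rival's moment function is bounded and has variance bounded away from zero, uniformly in its parameter.*

*Proof.* Part (a) follows from Theorem 1. For (b), condition on the training folds. The Berry–Esseen bound gives $P(Q_{S,\mathrm{valid}}\le T^{-3/2})=O(T^{-1/4})$ for the rival, while the other score is exponentially small. ∎

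**Remark 1.** Suppose that in (a) one model restricts the parameters of the other. Its maximal entropy is strictly smaller unless the larger model's $\theta_*$ satisfies the restriction. Outside that case CV selects the larger model, whether or not the restriction is true.

**Remark 2.** The sandwich term in Theorem 2 is the variance of the maximizer of the sample entropy. The term $M^{-1}$ reflects which configuration happens to fit best. The limit law is that of a single draw from the quasi-posterior built on the sample entropy, in the sense of Chernozhukov and Hong (2003).

**Remark 3.** The theorems concern the global minimizer, which a numerical solver may not find. The effect in Corollary 1(b) needs much less. At any fixed $\theta$ with $H(\theta)>0$, the sample analogue of $\pi_\theta$ exists with probability approaching one. It solves the linear system

$$
\sum_{t,l}\pi_{tl}f_l(v_t,\theta)=0,\qquad \sum_l\pi_{tl}=1,\qquad \pi\ge0.
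$$

A basic solution mixes at most $q$ observations, and rounding it gives a score of $O(T^{-2})$. This is the Shapley–Folkman argument (Starr, 1969), and this score already beats the rival's.

### Proof of Theorems 1 and 2

We prove four lemmas and then the theorems. Write $n$ for the size of the sample under study. The constants $c,C>0$ may change from line to line, and "w.h.p." means with probability approaching one.

Let $v_t^0$ be i.i.d. with density $\varphi$. Independently, let $\tau_t$ be i.i.d. with a $C^\infty$ density supported in the unit ball. We replace the sample by

$$
v_t=v_t^0+n^{-2}\tau_t .
$$

By Assumption 1 this changes its law by $O(1/n)$ in total variation, so it suffices to treat the perturbed sample. Write $P^0$ and $\mathbb E^0$ for conditioning on $v^0$, and $F^0_\omega$ for $F_\omega$ computed from $v^0$. Then $|F_\omega-F^0_\omega|\le C_0/n$ for a constant $C_0$.

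Each property of $v^0$ used below holds w.h.p. or is a convergence in probability. By passing to subsequences, we may treat $v^0$ as fixed and these properties as holding for all large $n$.

Let $\mathcal E^\iota(v,\theta)$ be the union of $\mathcal E$ over the $\iota$-neighborhood of $(v,\theta)$. Since the graph is closed, it decreases to $\mathcal E(v,\theta)$ as $\iota\downarrow0$. By compactness, there is $\iota_0>0$ with two properties:

- The Jacobians in Assumption 3(b), formed with $\mathcal E^{\iota_0}$, have smallest singular value at least $c$.
- W.h.p., for every $\theta$ there is an observation $t_0$ at which $\mathcal E^{\iota_0}(v^0_{t_0},\theta)$ is a singleton $\{l\}$ and $\partial_vf_l$ has smallest singular value at least $c$.

We identify a configuration with the zero-one vector $(1\{\omega_t=l\})_{t,l}$.

**Lemma 1** (smoothing). *Fix $m$. Let $\omega^1,\dots,\omega^m\in\prod_t\mathcal E^{\iota_0}(v_t^0,\theta)$ be linearly independent, and let $|\theta^i-\theta|\le c$. Under $P^0$, the vector $(F_{\omega^i}(\theta^i))_{i\le m}$ has a density which, together with its gradient, is bounded by $n^C$. The constants depend only on $m$ and the model.*

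*Proof.* At $\xi=(\xi_1,\dots,\xi_m)$ the characteristic function is $\prod_t\mathbb E^0e^{\mathrm i\Phi_t(v_t)}$, where $\Phi_t(v)=\sum_i\xi_i'f_{\omega^i_t}(v,\theta^i)$.

First let all $\theta^i=\theta$. Put $\bar\xi=\sum_i\xi_i$ and $\zeta_{tl}=\sum_{i:\,\omega^i_t=l}\xi_i$. Linear independence provides an invertible $m\times m$ zero-one submatrix, so $|\xi|\le C\max_{t,l}|\zeta_{tl}|$. The observation $t_0$ gives $|\bar\xi|\le C|\nabla\Phi_{t_0}(v_{t_0}^0)|$. For any $t$ and any label $l_0$ allowed at $t$,

$$
\Phi_t=\bar\xi'f_{l_0}+\sum_{l\ne l_0}\zeta_{tl}'(f_l-f_{l_0}).
$$

The rank condition and the identity $\sum_l\zeta_{tl}=\bar\xi$ give $\max_l|\zeta_{tl}|\le C(|\nabla\Phi_t(v_t^0)|+|\bar\xi|)$. Hence some $t$ has $|\nabla\Phi_t(v_t^0)|\ge c|\xi|$. This inequality persists when the $\theta^i$ move by a small constant.

For that $t$, integrate by parts $mq+2$ times in $\tau_t$, in the direction of the gradient. The characteristic function is then at most $\min\{1,C(n^{-2}|\xi|)^{-mq-2}\}$ in modulus. Fourier inversion completes the proof. ∎

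**Lemma 2** (first moment bound). *Let $U\subset\Theta$ lie within distance $c$ of a point $\bar\theta$, and let $\mathcal D\subset\prod_t\mathcal E^{\iota_0}(v^0_t,\bar\theta)$. Suppose that at each $\theta\in U$ at most $N$ elements of $\mathcal D$ have $|F_\omega^0(\theta)|\le1$. Then, for $\epsilon\le n^{-2}$,*

$$
P^0\big(|F_\omega(\theta)|\le\epsilon\text{ for some }\omega\in\mathcal D,\ \theta\in U\big)\le n^CN\epsilon^{q-p}.
$$

*Proof.* Take an $\epsilon$-net in $U$ with $O(\epsilon^{-p})$ points. On the event, some $\omega\in\mathcal D$ has $|F_\omega|\le Cn\epsilon$ at a net point. At each net point this is possible for at most $N$ configurations. By Lemma 1, each has probability at most $n^C\epsilon^q$. ∎

To bound $N$ we use Chernoff's inequality. For any label sets $\mathcal E_t$ and any $\lambda$,

$$
\#\Big\{\omega\in\prod_t\mathcal E_t:\ |F^0_\omega(\theta)|\le a\Big\}
\le e^{a|\lambda|}\prod_t\sum_{l\in\mathcal E_t}e^{\lambda'f_l(v_t^0,\theta)}. \tag{1}
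$$

We now work near $\theta_*$. Fix a deterministic sequence $\theta_n\to\theta_*$, and freeze the labels at $\mathcal E_t=\mathcal E(v_t^0,\theta_n)$. Put $\mathcal C=\prod_t\mathcal E_t$ and

$$
\ell(\theta)=\min_\lambda\sum_t\log\sum_{l\in\mathcal E_t}e^{\lambda'f_l(v^0_t,\theta)} .
$$

By Assumption 2 and the uniform law of large numbers, the minimand divided by $n$ converges locally uniformly, with all its derivatives. At $\theta_*$ the limit is $\mathbb E\Lambda(v_t,\theta_*,\lambda)$. Let $V$ be its Hessian in $\lambda$ at $\lambda(\theta_*)$.

Since $V$ is positive definite, the minimizer $\hat\lambda(\theta)$ is smooth and bounded on a fixed neighborhood of $\theta_*$. The first three derivatives of $\ell/n$ are bounded there. On shrinking neighborhoods, $\ell/n\to H_*$ and $\hat\lambda\to\lambda(\theta_*)$.

Under the conditions of Theorem 2, $\ell/n$ is strongly concave on a fixed ball $U_*$ around $\theta_*$. Let $\tilde\theta$ be its maximizer there. Expanding the first-order condition for $\hat\lambda$ gives $\nabla\ell(\theta_*)=\sum_t\psi(v^0_t)+o_p(\sqrt n)$. Taylor expansion then yields

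$$
\sqrt n(\tilde\theta-\theta_*)\to_dN(0,M^{-1}\Omega M^{-1}),\qquad
\ell(\tilde\theta+u/\sqrt n)=\ell(\tilde\theta)-\tfrac12u'Mu+o_p(1), \tag{2}
$$

where the second statement is uniform on $|u|\le2\log n$.

We treat three choices of a set $B$ with center $\theta^c$ together.

1. $B$ is the closed ball of radius $n^{-3/2}$ around $\theta^c=\theta_n=\theta_*$.
2. Under the conditions of Theorem 2, $B$ is the closed ball of radius $n^{-1/2}\log n$ around $\theta^c=\tilde\theta$.
3. $B=\{\theta_n\}$ and $\theta^c=\theta_n$. In this case we read $p$ as $0$, and integrals over $\theta$ as evaluation at $\theta_n$.

In cases 1 and 2, let $B^+$ be $B$ with its radius increased by $n^{-7/4}$. In case 3, let $B^+=B$. In every case $\int_{B^+\setminus B}e^\ell=o(\int_Be^\ell)$. Under the density proportional to $e^{\ell}$ on $B$, the vector $\sqrt n(\theta-\theta^c)$ has a limit law $\nu$. By (2), $\nu=N(0,M^{-1})$ in case 2. Otherwise $\nu$ is the point mass at zero.

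Let $\Pi_\theta(\omega)\propto\exp\{\hat\lambda(\theta)'F_\omega(\theta)\}$ on $\mathcal C$. Under $\Pi_\theta$ the labels are independent, and every label in $\mathcal E_t$ has probability at least $c$.

Call $\omega$ *typical* if $|n^{-1}\partial_\theta F^0_\omega(\theta^c)-G|\le n^{-1/8}$. In case 3 all configurations are typical. In the other cases the $\Pi_\theta$-mean of this Jacobian is $G+O(n^{-1/2}\log^2n)$ for $\theta\in B^+$. Hoeffding's inequality therefore gives, for every value of the perturbation,

$$
\Pi_\theta(\omega\text{ is not typical})\le e^{-cn^{3/4}},\qquad\theta\in B^+. \tag{3}
$$

Let $\kappa$ be a $C^\infty$ probability density supported in the unit ball of $\mathbb R^q$. Put $b=e^{-\sqrt n}$, $\kappa_b(x)=b^{-q}\kappa(x/b)$ and $\gamma_n=(2\pi n)^{-q/2}(\det V)^{-1/2}$.

**Lemma 3** (local limit). *Outside an event of $P^0$-probability at most $e^{-cn}$, uniformly in $\theta\in B^+$,*

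$$
\sum_{\omega\in\mathcal C\text{ typical}}\kappa_b(F_\omega(\theta))=(1+o(1))\,\gamma_ne^{\ell(\theta)} .
$$

*Proof.* The normalizing constant of $\Pi_\theta$ is $e^{\ell(\theta)+O(1/n)}$. Under $\Pi_\theta$, the vector $F_\omega(\theta)$ has mean $O(1/n)$ and covariance $n(V+o(1))$. These estimates are uniform in the perturbation. On the support of the kernel, $\hat\lambda'F_\omega=O(b)$. By (3), it thus suffices to show that

$$
\sum_\omega\Pi_\theta(\omega)\,\kappa_b(F_\omega(\theta))
=(2\pi)^{-q}\int\hat\kappa(b\xi)\prod_t\phi_t(\xi)\,d\xi
$$

equals $(1+o(1))\gamma_n$. Here $\phi_t$ is the characteristic function of the $t$-th summand. If $\pi_{tl}$ are its label probabilities, then

$$
|\phi_t(\xi)|^2=1-\sum_{l,l'}\pi_{tl}\pi_{tl'}\{1-\cos\xi'(f_l-f_{l'})\}. \tag{4}
$$

For a small constant $\xi_0$, (4) gives $|\prod_t\phi_t|\le e^{-cn|\xi|^2}$ on $|\xi|\le\xi_0$. By the central limit theorem and dominated convergence, this region contributes $(1+o(1))\gamma_n$. The region $|\xi|>b^{-2}$ contributes $O(b)$, because $\hat\kappa$ decays rapidly.

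For the remaining region, Assumptions 2 and 3(b) provide two labels $l,l'$ and a small ball $O$ of positive probability with the following property. On a neighborhood of $\bar O\times\{\theta_*\}$, the difference $D=f_l-f_{l'}$ has a Jacobian in $v$ of rank $q$, and both labels are equilibria at all points of $\mathbf V\times\Theta$.

For $\theta$ near $\theta_*$, consider

$$
\int_O\{1-\cos\xi'D(v,\theta)\}\,\varphi(v)\,dv .
$$

It is continuous, and positive for $\xi\neq0$. It tends to $P(O)$ as $|\xi|\to\infty$, uniformly in $\theta$. To see this, approximate $\varphi1_O$ in $L^1$ by a smooth function supported in $O$ and integrate by parts. The integral is therefore at least $c$ on $|\xi|\ge\xi_0$, and the same holds for the perturbed density.

Apply Hoeffding's inequality on a net of $e^{O(\sqrt n)}$ pairs $(\theta,\xi)$. Except with probability $e^{-cn}$,

$$
\sum_{t:\,v_t\in O}\{1-\cos\xi'D(v_t,\theta)\}\ge cn
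$$

for all $\theta$ near $\theta_*$ and all $\xi_0\le|\xi|\le b^{-2}$. By Markov's inequality, the exceptional event w.h.p. also has $P^0$-probability at most $e^{-cn}$, with a smaller $c$. Outside it, (4) shows that this region contributes at most $Cb^{-2q}e^{-cn}$. ∎

Rotate the moments so that $G=(G_1',0)'$, where $G_1$ is $p\times p$ and invertible. Write $F_\omega=(F_{\omega,1},F_{\omega,2})$ in the same blocks. In case 3 the first block is empty and $\det G_1=1$. Define $a_n$ and $\epsilon_n$ by

$$
a_n\gamma_n\int_Be^{\ell(\theta)}d\theta=1,\qquad a_n=|\det G_1|\,n^p\epsilon_n^{\,q-p}.
$$

Let $\mathcal A$ be the set of typical $\omega\in\mathcal C$ with $\min_B|F^0_\omega|\le(C_0+1)/n$. It depends only on $v^0$, and it contains every typical $\omega$ with $\min_B|F_\omega|\le1/n$.

Applying (1) on a $1/n$-net gives $|\mathcal A|\le n^Ce^{\max_B\ell}$. Since $\ell$ is $Cn$-Lipschitz, $\int_Be^\ell\ge n^{-C}e^{\max_B\ell}$. Therefore

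$$
a_n|\mathcal A|\le n^C,\qquad a_n=e^{-nH_*+o(n)},\qquad \epsilon_n=e^{-nH_*/(q-p)+o(n)}. \tag{5}
$$

**Lemma 4** (the best configuration). *Let $(\check\omega,\check\theta)$ minimize $|F_\omega(\theta)|$ over $\mathcal A\times B^+$. Under $P^0$, the ratio $|F_{\check\omega}(\check\theta)|/\epsilon_n$ converges in law to a variable with values in $(0,\infty)$, and $\sqrt n(\check\theta-\theta^c)\to_d\nu$.*

*Proof. Step 1: one point for each configuration.* For $\omega\in\mathcal A$, typicality gives, uniformly on $B^+$,

$$
F_\omega(\theta)-F_\omega(\bar\theta)=n(G+o(1))(\theta-\bar\theta). \tag{6}
$$

Let $\theta_\omega$ minimize $|F_\omega|$ on $B^+$. By (6) it lies within $O(n^{-2})$ of $B$, so it is interior. The first-order condition gives $F_{\omega,1}(\theta_\omega)=o(|F_\omega(\theta_\omega)|)$. Put

$$
u_\omega=\sqrt n(\theta_\omega-\theta^c),\qquad \rho_\omega=F_{\omega,2}(\theta_\omega)/\epsilon_n .
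$$

Then $|F_\omega(\theta_\omega)|=(1+o(1))\epsilon_n|\rho_\omega|$.

Let $g(u,\rho)\in[0,1]$ be uniformly continuous and vanish for large $|\rho|$. Put $\bar g(u)=\int g(u,\rho)\,d\rho$ and $I=\int\bar g\,d\nu$. We claim that, for each $m$,

$$
\mathbb E^0\sum_{\omega^1,\dots,\omega^m\in\mathcal A\text{ distinct}}\ \prod_{i=1}^m g(u_{\omega^i},\rho_{\omega^i})\to I^m. \tag{7}
$$

Take a continuous, compactly supported probability density $\chi$ on $\mathbb R^p$. With $u=\sqrt n(\theta-\theta^c)$, define

$$
X_\omega=a_n\int_{B^+}\epsilon_n^{-q}\,\chi\!\left(\frac{F_{\omega,1}(\theta)}{\epsilon_n}\right)g\!\left(u,\frac{F_{\omega,2}(\theta)}{\epsilon_n}\right)d\theta,
\qquad
Y_\omega=a_n\int_{B^+}\bar g(u)\,\kappa_b(F_\omega(\theta))\,d\theta .
$$

Substitute $\theta=\theta_\omega+\epsilon_ns/n$ and use (6). This gives $X_\omega=g(u_\omega,\rho_\omega)+o(1)$ uniformly, and $X_\omega=0$ unless $|\rho_\omega|\le C$. The error is thus at most $o(1)X_\omega^{(1)}$, where $X^{(1)}_\omega$ is formed from a test function equal to one on $|\rho|\le C$. So it suffices to prove (7), for all test functions, with $X_{\omega^i}$ in place of $g(u_{\omega^i},\rho_{\omega^i})$.

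*Step 2: moments of $Y$.* By Lemma 3, $\sum_{\mathcal A}Y_\omega=I+o(1)$ outside an event of probability $e^{-cn}$. We always have $Y_\omega\le Ca_nb^{-q}$, so by (5) the sum is at most $e^{O(\sqrt n)}$. Hence $\mathbb E^0(\sum_{\mathcal A}Y_\omega)^m\to I^m$.

A subspace of dimension $j$ contains at most $2^j$ zero-one vectors. There are therefore $O(|\mathcal A|^{m-1})$ linearly dependent $m$-tuples. They contribute at most $n^Ca_nb^{-mq}\to0$ to this moment.

*Step 3: independent tuples.* For a linearly independent tuple, write $\mathbb E^0\prod_iX_{\omega^i}$ and $\mathbb E^0\prod_iY_{\omega^i}$ as integrals against the density in Lemma 1. If that density is replaced by its value at zero, the two expressions coincide. The gradient bound shows that the replacement costs at most $a_n^mn^Cb$. By (5), the total cost over all tuples is at most $n^Cb\to0$.

*Step 4: dependent tuples of distinct configurations.* Such a tuple has rank $j<m$. Reorder it so that $\omega^1,\dots,\omega^j$ is a basis. Since $X_\omega\le C$, Lemma 1 gives

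$$
\mathbb E^0\prod_{i\le m}X_{\omega^i}\le n^Ca_n^j .
$$

Each basis extends to $O(1)$ tuples, so it remains to count the bases that can occur.

Write $\omega^{j+1}=\sum_{i\le j}\alpha_i\omega^i$. Summing the coordinates of one observation gives $\sum_i\alpha_i=1$. Since $\omega^{j+1}$ is not a basis element, some $\alpha_i\notin\{0,1\}$. There is then no observation $t$ at which $\omega^i_t$ differs from the labels of all the other basis elements. Otherwise the coordinate $(t,\omega_t^i)$ of $\omega^{j+1}$ would equal $\alpha_i$.

At least $cn$ observations have two or more labels. So $j$ independent draws from $\Pi_{\theta^c}$ have this property with probability at most $e^{-cn}$. Every $\omega\in\mathcal A$ has $|F_\omega(\theta^c)|=o(n)$, and hence $\Pi_{\theta^c}(\omega)=e^{-nH_*+o(n)}$. The number of possible bases is therefore at most $e^{jnH_*-cn+o(n)}$. By (5) these tuples contribute $o(1)$, which proves (7).

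*Step 5: conclusion.* By (7) and the Bonferroni inequalities,

$$
\mathbb E^0\prod_{\omega\in\mathcal A}\{1-g(u_\omega,\rho_\omega)\}\to e^{-I}.
$$

The points $(u_\omega,\rho_\omega)$ thus converge to a Poisson process with intensity $\nu(du)\,d\rho$. The case $m=1$ of (7), with $g$ supported on large $|u|$, shows that points with bounded $\rho$ do not escape to infinity.

In the limit process, the smallest $|\rho|$ is positive, finite and attained once. The $u$-coordinate of that point has law $\nu$. The lemma follows. ∎

*Proof of Theorem 1.* Consider case 1. By Assumption 2, $\mathcal E(v_t,\theta)=\mathcal E_t$ for all $t$ and all $\theta\in B^+$, except with probability $O(n\cdot n^{-3/2})$. The configurations in $\mathcal A$ are then feasible. Lemma 4 and (5) give

$$
n^{-1}\log Q_n(\hat\theta_n)\le-\frac{2H_*}{q-p}+o_p(1). \tag{8}
$$

Next let $K\subset\Theta$ be compact, and let $a>\max(0,\sup_KH)$. For each $\bar\theta\in K$, choose $\lambda$ with $\mathbb E\Lambda(v_t,\bar\theta,\lambda)<a$. By dominated convergence, for small $\iota$,

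$$
\mathbb E\sup_{|\theta-\bar\theta|\le\iota}\ \log\sum_{l\in\mathcal E^\iota(v^0_t,\bar\theta)}e^{\lambda'f_l(v_t^0,\theta)}<a .
$$

Every configuration that is feasible within $\iota/2$ of $\bar\theta$ belongs to $\prod_t\mathcal E^\iota(v_t^0,\bar\theta)$. By (1) and the law of large numbers, Lemma 2 applies to this product with $N\le e^{n(a-c)}$. Take $\epsilon=e^{-na/(q-p)}$ and cover $K$ by finitely many such balls. This gives

$$
n^{-1}\log\inf_KQ_n\ge-\frac{2a}{q-p}-o(1)\quad\text{w.h.p.} \tag{9}
$$

With $K=\Theta$, (8) and (9) give the rate of the training score. If $K$ is the complement of an open neighborhood of $\theta_*$, we can take $a<H_*$. Hence $\hat\theta_n\to_p\theta_*$.

Finally consider case 3. By Assumption 2, w.h.p. $\mathcal C$ is exactly the set of configurations feasible at $\theta_n$. Those outside $\mathcal A$ have $|F_\omega(\theta_n)|>1/n$. Lemma 4 therefore gives $n^{-1}\log Q_n(\theta_n)\to_p-2H_*/q$ for every sequence $\theta_n\to\theta_*$.

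The estimator $\hat\theta_S$ converges to $\theta_*$ and is independent of the validation folds, so the same limit holds at $\hat\theta_S$. The validation size satisfies $n/T\to k/r$, and the number of splits is fixed. The rate of $Q_{\mathrm{valid}}$ follows. ∎

*Proof of Theorem 2.* Consider case 2. By Lemma 4, w.h.p. some pair $(\omega,\theta)$ has $|F_\omega(\theta)|\le n\epsilon_n$. By Theorem 1, $\hat\theta_n\in U_*$ w.h.p., where we take $U_*$ small enough for Lemma 2. We apply that lemma twice, with $\epsilon=n\epsilon_n$.

- For $\theta\in U_*\setminus B$, strong concavity and (1) give $N\le Ce^{\ell(\tilde\theta)-c\log^2n}$.
- For $\theta\in B$ and configurations that are not typical, (3) gives $N\le Ce^{\ell(\tilde\theta)-cn^{3/4}}$.

Since $\epsilon_n^{q-p}e^{\ell(\tilde\theta)}\le n^C$, both probabilities tend to zero. So w.h.p. the global minimizer lies in $\mathcal A\times B$.

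Lemma 4 now shows that $\sqrt n(\hat\theta_n-\tilde\theta)\to_dN(0,M^{-1})$ conditionally on $v^0$. Since $\tilde\theta$ is a function of $v^0$, this limit is independent of the one in (2). Adding the two proves the theorem. ∎

## 3 OVER-FITTING IN A LINEAR MODEL

Let $v=(y,w,z,s)$, with $z\in\mathbb R^q$, $q\ge3$, $|w|\le1$ and $s\in[0,1]\cup[2,3]$. The moment function is $f=z(y-\eta)$, and the constraint is

$$
(\eta-x'\theta)^2=1\{s\ge2\}.
$$

A share $\alpha=P(s\ge2)\in(0,1)$ of markets has the two equilibria $x'\theta\pm1$. The others have the single equilibrium $x'\theta$. Model $\mathcal M_1$ uses $x=1$, and model $\mathcal M_2$ uses $x=(1,w)'$. We assume that $\mathbb E[z\,(1,w)]$ has rank two.

The data come from $\mathcal M_1$ with parameter $\theta_0$, through $y=\eta+e$ with $\mathbb Ee=0$. The variables $(w,z)$, $s$ and $e$ are independent and have compactly supported Lipschitz densities. Given these variables, a market with two equilibria plays the higher one with probability $(1+\beta w)/2$, where $0<|\beta|<1$. Thus $w$ affects which equilibrium is played, but its structural coefficient is zero.

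Assumptions 1–3 hold for both models, and

$$
\Lambda=\lambda'z(y-x'\theta)+1\{s\ge2\}\log\{2\cosh(\lambda'z)\}.
$$

This is affine in $\theta$, so $H$ is concave. Wherever $H>0$, its Hessian is $-G'V^{-1}G$, with $G=-\mathbb E[zx']$ and $V$ evaluated at $\lambda(\theta)$. The true selection rule has positive entropy, so $H_*>0$. Take each $\Theta$ to be a ball whose interior contains the bounded identified set. Both theorems then apply to both models.

In each model, $\lambda=0$ gives $H(\theta)\le\alpha\log2$, with equality exactly when $\mathbb E[z(y-x'\theta)]=0$. Since $\mathbb E[zy]=\mathbb E[z(\theta_0+\alpha\beta w)]$, this equation has a solution in $\mathcal M_2$ and none in $\mathcal M_1$. Hence

$$
\theta_*^{(2)}=(\theta_0,\ \alpha\beta)',\qquad H_*^{(2)}=\alpha\log2>H_*^{(1)} .
$$

By Corollary 1, CV selects $\mathcal M_2$ with probability approaching one. The estimated coefficient on the irrelevant regressor converges to $\alpha\beta\neq0$ at the root-$T$ rate.

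In $\mathcal M_2$ we have $\lambda(\theta_*)=0$, $V=\alpha\,\mathbb E[zz']$ and $\psi=-G'V^{-1}z(y-x'\theta_*)$. The asymptotic variance is therefore the usual sandwich variance of two-stage least squares, plus

$$
M^{-1}=\alpha\big(\mathbb E[xz']\,\mathbb E[zz']^{-1}\,\mathbb E[zx']\big)^{-1}.
$$

## 4 CONCLUSION

When equilibria are chosen observation by observation, GMM-MPEC estimates the maximum-entropy point of the identified set. In-sample comparison ranks models by $H_*/(q-p)$, and cross-validation ranks them by $H_*/q$. Sample splitting removes the direct reward for the number of parameters. It leaves the reward for entropy, because the equilibria are fitted again on the validation data. A very small validation score should therefore not be read as evidence for one unrefuted model over another.

Our assumptions exclude equilibria that merge at a bifurcation, and moments that the choice of equilibrium does not affect. We have not derived the limit distribution when the list of equilibria varies with the parameter, although Theorem 1 covers that case.
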